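# Iterated Rematching Estimators and the Efficiency Attainable with $M$ Matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching estimator that averages $M$ nearest neighbours misses the semiparametric efficiency bound by an amount of order at least $1/M$. The rematching estimators of Hui and Chan (2026) seek to reduce this loss by shifting weight to unused units. We ask how much can be recovered when their matched sets are held fixed and the shifting is repeated, each unit rematching to its least used candidate. The procedure converges to the asymptotically best nonnegative weighting of the matched sets, and we determine how its loss depends on $M$. With one covariate, the residual part of the efficiency bound is inflated by the factor $1+\pi^2/(6M^2)+o(M^{-2})$, whatever the propensity score. The loss is $\exp\{-\Theta(M^{2/3})\}$ with two covariates and $\exp\{-\Theta(M)\}$ with three or more. The results cover the average treatment effect and the average effect on the treated.

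**Keywords:** Average treatment effects, load balancing, minimax matching, semiparametric efficiency, taut string.

## 1 Introduction

Nearest neighbour matching with replacement uses some units many times and others never, and this uneven use costs precision. For a scalar covariate, Abadie and Imbens (2006) showed that the asymptotic variance with $M$ matches exceeds the bound of Hahn (1998) by a multiple of $1/M$. Chen and Han (2024) obtained the limiting variance in every dimension. Lin, Ding and Han (2023) removed the loss by letting $M$ diverge, which admits more distant matches. Kallus (2020) and Armstrong and Kolesár (2021) chose unequal weights by trading variance against worst-case bias. Hui and Chan (2026) instead keep $M$ small and attach each unused unit to its nearest neighbour in the other group. Their step is performed once, and it reacts only to units that were not used at all. This raises a question that does not appear to have been studied: if rematching continues until nothing more can be gained, and no new match is ever admitted, how close to the bound does it get?

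The main contribution of this article is an answer for every number $k$ of continuous covariates. The table gives the excess of the asymptotic variance over the efficiency bound for large $M$.

| Covariates | Equal weights, with or without one rematching step | Iterated rematching | Order of $M$ at which iterated rematching has loss $\varepsilon$ |
|---|---|---|---|
| $k=1$ | at least $c/M$ | $\Theta(M^{-2})$, with exact constant | $\varepsilon^{-1/2}$ |
| $k=2$ | at least $c/M$ | $\exp\{-\Theta(M^{2/3})\}$ | $\log^{3/2}(1/\varepsilon)$ |
| $k\ge3$ | at least $c/M$ | $\exp\{-\Theta(M)\}$ | $\log(1/\varepsilon)$ |

No nonnegative weighting of the same matched sets does better, even one that knows the propensity score and the conditional variances. For large $M$, therefore, nearly all of the familiar loss is caused by weighting the matches equally. The proofs connect the variance of a matching estimator with two subjects in probability: the energy of a taut string around Brownian motion when $k=1$, and minimax and up-right matching of random points when $k\ge2$.

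## 2 Background and setup

We observe independent copies $(Y_i,D_i,X_i)$, $i=1,\ldots,N$, of $(Y,D,X)$. Here $D\in\{0,1\}$ is the treatment, $X\in\mathbb R^k$ is the covariate, and $Y=Y(D)$ is the outcome. The group sizes are $N_0$ and $N_1$. The estimands are
$$\tau=E\{Y(1)-Y(0)\},\qquad \tau^t=E\{Y(1)-Y(0)\mid D=1\}.$$
Let $\mu_d(x)$ and $\sigma_d^2(x)$ be the mean and variance of $Y$ given $(D,X)=(d,x)$. Write
$$e(x)=\mathrm{pr}(D=1\mid X=x),\qquad \rho(x)=\frac{e(x)}{1-e(x)},\qquad p=\mathrm{pr}(D=1).$$

Let $\mathcal J_M(i)$ be the set of the $M$ units of the opposite group closest to unit $i$ in Euclidean distance, and let $K_M(j)=\#\{i:j\in\mathcal J_M(i)\}$. The matched sets of Hui and Chan (2026), who write $M_0$ for our $M$, are
$$\mathcal J(i)=\mathcal J_M(i)\cup\mathcal L_{\rm re}(i),\qquad \mathcal L_{\rm re}(i)=\{j:K_M(j)=0,\ \mathcal J_1(j)=\{i\}\}.$$
Unit $j$ belongs to exactly $H(j)=\max\{K_M(j),1\}$ of these sets. We call $(i,j)$ a *pair* if $j\in\mathcal J(i)$, and a *rematched pair* if $j\in\mathcal L_{\rm re}(i)$. Ties in distance have probability zero. All sample quantities are set to zero on the exponentially unlikely event $\min(N_0,N_1)<M$.

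Let $V^{\tau(X)}$ be the variance of $\mu_1(X)-\mu_0(X)$, and let $V^{\tau(X),t}$ be its variance given $D=1$. Under the normalizations $N^{1/2}$ and $N_1^{1/2}$, respectively, Hahn's bounds are
$$V_{\rm eff}=V^{\tau(X)}+E\left(\frac{\sigma_1^2}{e}+\frac{\sigma_0^2}{1-e}\right),\qquad V_{\rm eff}^t=V^{\tau(X),t}+\frac1pE\left(e\sigma_1^2+\frac{e^2\sigma_0^2}{1-e}\right).$$
In such expectations the functions are evaluated at $X$.

## 3 Iterated rematching estimators

### 3.1 Weighting the matched sets

A *scheme* is an array $a=(a_{ij})$, chosen without the outcomes, such that
$$a_{ij}\ge0,\qquad \sum_ja_{ij}=1,\qquad a_{ij}=0\ \text{ for } j\notin\mathcal J(i).$$
The *load* of unit $j$ is $w_j=\sum_ia_{ij}$, which lies in $[0,H(j)]$. Imputing the missing outcome of unit $i$ by $\sum_ja_{ij}Y_j$ gives
$$\hat\tau(a)=\frac1N\sum_{i=1}^N(2D_i-1)(1+w_i)Y_i,\qquad \hat\tau^t(a)=\frac1{N_1}\sum_{i=1}^N\{D_i-(1-D_i)w_i\}Y_i.$$
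Simple matching takes $a_{i\cdot}$ uniform on $\mathcal J_M(i)$. Hui and Chan take it uniform on $\mathcal J(i)$.

The total load of each group does not depend on the scheme. When the conditional variances are constant within groups, the most precise scheme is therefore one that minimizes $\sum_jw_j^2$. This problem separates over the two groups.

### 3.2 Main proposal

**Algorithm 1 (Iterated rematching).** The inputs are the data, $M$, and a number of rounds $T$.

1. *Matching step.* Form the sets $\mathcal J(i)$. In round 1, every unit chooses its nearest match.
2. *Rematching step.* In each of rounds $2,\ldots,T$, every unit $i$ chooses the member of $\mathcal J(i)$ that was chosen least often, by all units together, in the earlier rounds. Ties go to the nearest member.
3. *Weighting step.* Let $a^{(T)}_{ij}$ be the fraction of rounds in which $i$ chose $j$. Report $\hat\tau(a^{(T)})$ and $\hat\tau^t(a^{(T)})$.

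Let $a^{(\infty)}$ be any scheme that minimizes $\sum_jw_j^2$, and write $w^{(T)}$ for the loads of $a^{(T)}$, $T\le\infty$. The minimizer can also be computed directly by convex quadratic programming.

**Proposition 1.** *The vector $w^{(\infty)}$ is unique, and $a^{(\infty)}_{ij}>0$ only if $j$ minimizes $w^{(\infty)}$ over $\mathcal J(i)$. Moreover,*
$$\sum_j\big(w_j^{(T)}-w_j^{(\infty)}\big)^2\le\frac{1+\log T}{T}\sum_jH(j)^2.$$

The optimization behind this proposition is classical. The vector $w^{(\infty)}$ is the balanced load of Hajek (1990), studied on sparse random graphs by Anantharam and Salez (2016). Algorithm 1 is the method of Frank and Wolfe (1956), which Danisch, Chan and Sozio (2017) applied to the same objective in graph mining. Our concern is how even the balanced loads are on a nearest neighbour graph.

## 4 Asymptotic properties

### 4.1 Decomposition and bias

Assumptions S1–S3 of the supplement are in force throughout. Limits in $N$ are taken with $M$ and $T$ fixed. Put $\epsilon_i=Y_i-\mu_{D_i}(X_i)$. As in Abadie and Imbens (2006),
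$$\hat\tau(a)-\tau=\frac1N\sum_i\{\mu_1(X_i)-\mu_0(X_i)-\tau\}+\frac1N\sum_i(2D_i-1)(1+w_i)\epsilon_i+B(a),\tag{4.1}$$
where
$$B(a)=\frac1N\sum_i(2D_i-1)\sum_ja_{ij}\{\mu_{1-D_i}(X_i)-\mu_{1-D_i}(X_j)\}.$$
The same decomposition of $\hat\tau^t(a)-\tau^t$ has the bias term
$$B^t(a)=\frac1{N_1}\sum_iD_i\sum_ja_{ij}\{\mu_0(X_i)-\mu_0(X_j)\}.$$

**Theorem 1 (Conditional bias).**

1. *We have $\sup_a\{|B(a)|+|B^t(a)|\}=O_p(N^{-1/k})$.*
2. *If $\mu_0$ and $\mu_1$ are continuously differentiable on the support of $X$ and $T<\infty$, then $B(a^{(T)})$ and $B^t(a^{(T)})$ are $o_p(N^{-1/k})$.*

The bias is thus negligible on the $N^{-1/2}$ scale when $k=1$, and under part 2 also when $k=2$. For other cases we use the regression correction in Section 4.3.

### 4.2 Variance improvement

Given the covariates and treatments, the normalized variances of the two estimators are
$$V^R(a)=\frac1N\sum_i(1+w_i)^2\sigma^2_{D_i}(X_i),\qquad V^{R,t}(a)=\frac1{N_1}\sum_i\{D_i-(1-D_i)w_i\}^2\sigma^2_{D_i}(X_i).$$

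Their limits are described by a *Poisson model*. The controls and the treated units are independent Poisson processes $\mathcal P_0$ and $\mathcal P_1$ on $\mathbb R^k$, with intensities $1$ and $\rho$. Each treated unit has the matched set defined in Section 2. A scheme for the treated units is *stationary* if the joint law of the points and the weights is translation invariant. Extra randomization is allowed.

Let $E^0$ denote expectation at a typical control, so that $E^0\xi=E\sum_{j\in\mathcal P_0\cap[0,1]^k}\xi_j$. Every stationary scheme has $E^0w=\rho$. Define
$$\phi_M(\rho)=\inf_{a\text{ stationary}}E^0(w-\rho)^2,\qquad \phi_{M,T}(\rho)=E^0\big(w^{(T)}-\rho\big)^2\quad(T<\infty),$$
and put $\phi_{M,\infty}=\phi_M$. For a function $\phi$, let
$$\Delta(\phi)=E\{(1-e)\sigma_0^2\,\phi(\rho)+e\sigma_1^2\,\phi(1/\rho)\},\qquad \Delta^t(\phi)=\frac1pE\{(1-e)\sigma_0^2\,\phi(\rho)\}.$$

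Fix $\Lambda\ge1$ such that $\rho(x)\in[1/\Lambda,\Lambda]$ for all $x$. Statements about the Poisson model hold uniformly for $\rho$ in this interval. In those statements, the positive constants $c$ and $C$ depend only on $k$ and $\Lambda$.

**Theorem 2 (Limiting variances and optimality).**

1. *For $1\le T\le\infty$, in probability,*
$$V^R(a^{(T)})+V^{\tau(X)}\to V_{\rm eff}+\Delta(\phi_{M,T}),\qquad V^{R,t}(a^{(T)})+V^{\tau(X),t}\to V^t_{\rm eff}+\Delta^t(\phi_{M,T}).$$
2. *For finite $T$, we have $0\le\phi_{M,T}-\phi_M\le CM^2(1+\log T)/T$.*
3. *We have $\inf_aV^R(a)=V^R(a^{(\infty)})+o_p(1)$, and likewise for $V^{R,t}$.*

The infimum in part 3 is taken sample by sample, so it includes schemes that use the unknown functions $e$ and $\sigma_d^2$. Hence $\Delta(\phi_M)$ is the smallest efficiency loss that the matched sets permit. As a benchmark, we first record the loss under equal weights.

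**Proposition 2.** *Part 1 of Theorem 2 also holds for simple matching and for the scheme of Hui and Chan, with $\phi_{M,T}$ replaced by their load variances $\phi_M^{\rm sm}$ and $\phi_M^{\rm re}$ in the Poisson model. These satisfy*
$$\phi_M^{\rm sm}(\rho)\ge\rho/M,\qquad |\phi_M^{\rm re}(\rho)-\phi_M^{\rm sm}(\rho)|\le C\exp(-cM).$$

A single rematching step therefore leaves the order of the loss unchanged. Our main result shows that iteration changes it in every dimension.

**Theorem 3 (Smallest efficiency loss).** *For all $k$ and $M$, $\phi_M(\rho)>0$. Furthermore:*

1. *If $k=1$, then as $M\to\infty$,*
$$M^2\phi_M(\rho)\to\frac{\pi^2}{6}(1+\rho)^2.$$
2. *If $k=2$, then for all sufficiently large $M$,*
$$\exp(-CM^{2/3})\le\phi_M(\rho)\le\exp(-cM^{2/3}).$$
3. *If $k\ge3$, then for all sufficiently large $M$,*
$$\exp(-CM)\le\phi_M(\rho)\le\exp(-cM).$$

Since $1+\rho=1/(1-e)$ and $1+1/\rho=1/e$, integration over $X$ gives the following statement.

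**Corollary 1.** *If $k=1$, then as $M\to\infty$,*
$$V_{\rm eff}+\Delta(\phi_M)=V^{\tau(X)}+\left\{1+\frac{\pi^2}{6M^2}+o(M^{-2})\right\}E\left(\frac{\sigma_1^2}{e}+\frac{\sigma_0^2}{1-e}\right),$$
$$\Delta^t(\phi_M)\sim\frac{\pi^2}{6M^2p}\,E\left(\frac{\sigma_0^2}{1-e}\right).$$
*Both $\Delta(\phi_M)$ and $\Delta^t(\phi_M)$ are $\exp\{-\Theta(M^{2/3})\}$ if $k=2$, and $\exp\{-\Theta(M)\}$ if $k\ge3$.*

**Remark 1.** A heuristic explains the three regimes. A cube of side $L$ has a random surplus of treated units of order $L^{k/2}$. A match has length of order $M^{1/k}$, so a weight of order $M^{1/k}L^{k-1}$ can be sent across the boundary. If $k=1$, the surplus exceeds this capacity once $L$ passes $M^2$. Loads can then be equalized over about $M^2$ controls, whereas equal weights average over about $M$. If $k\ge3$, the capacity dominates at every large scale and only rare clusters obstruct. For $k=2$ the powers of $L$ coincide, and sets with rough boundaries decide the answer. A similar competition gives the correlation length $\exp\{\Theta(\varepsilon^{-4/3})\}$ of the planar random field Ising model (Ding and Wirth, 2023), whose field strength $\varepsilon$ corresponds to $M^{-1/2}$.

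**Remark 2.** The upper bounds in Theorem 3 are proved with schemes supported on $\mathcal J_M(i)$, while the lower bounds allow all of $\mathcal J(i)$. The theorem therefore also describes the best weighting of the ordinary $M$ nearest neighbours.

### 4.3 Asymptotic normality

Following Abadie and Imbens (2011), let $\hat B$ and $\hat B^t$ be obtained from $B$ and $B^t$ by substituting estimators $\hat\mu_d$ for $\mu_d$.

**Theorem 4 (Asymptotic normality).** *Let $a=a^{(T)}$ with $1\le T\le\infty$. Then, in distribution,*
$$N^{1/2}\{\hat\tau(a)-B(a)-\tau\}\to\mathrm N\{0,V_{\rm eff}+\Delta(\phi_{M,T})\},$$
$$N_1^{1/2}\{\hat\tau^t(a)-B^t(a)-\tau^t\}\to\mathrm N\{0,V^t_{\rm eff}+\Delta^t(\phi_{M,T})\}.$$
*If the Lipschitz constant of each $\hat\mu_d-\mu_d$ is $o_p(N^{1/k-1/2})$, then $B$ and $B^t$ may be replaced by $\hat B$ and $\hat B^t$.*

## 5 Conclusion

No weighting of a fixed number of matches is fully efficient, but the unavoidable loss is far smaller than $1/M$. Repeated rematching attains it without estimating the propensity score or enlarging the matched sets.

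Our results let $N$ grow first and $M$ second, and they do not quantify the gain at a given sample size or for small $M$. For $k\ge2$ we have found the order of $\log\phi_M$ but not its constant. The leading-order analysis of planar minimax matching by Cheng, Otto, Palmieri and Wachtel (2026) may offer a route to that constant when $k=2$.

# Supplementary Material

Section S1 lists the assumptions and Section S2 gives the proofs. Section S3 states the results (R1)–(R5) that we take from earlier work.

## S1 Assumptions

**Assumption S1.** The support of $X$ is compact and convex. On it, $X$ has a continuous and positive Lebesgue density $f$.

**Assumption S2.** The treatment $D$ is independent of $\{Y(0),Y(1)\}$ given $X$. The function $e$ is continuous and bounded away from $0$ and $1$.

**Assumption S3.** The functions $\mu_d$ and $\sigma_d^2$ are Lipschitz, $\sigma_d^2$ is bounded away from zero, and $E(Y^4\mid D,X)$ is bounded.

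## S2 Proofs

We use two standard facts of Palm calculus (Last and Penrose, 2017). By the Mecke formula, the Poisson model seen from a typical point is the same model with that point added at the origin. By the mass transport principle, a stationary rule for sending mass between points sends and receives the same mean mass per unit volume. We write $|U|$ for the volume of a set $U$.

### S2.1 Proof of Proposition 1

The load vectors form a compact convex set, so the one of least norm is unique. If $a^{(\infty)}_{ij}>0$ and some $l\in\mathcal J(i)$ had a smaller load than $j$, moving a little of $a^{(\infty)}_{ij}$ to $l$ would reduce the norm.

Let $w$ be the load vector of any scheme, and put $h_s=\|w^{(s)}\|^2-\|w\|^2$. Let $u_j$ be the number of units choosing $j$ in round $s+1$. Then $w^{(s+1)}=w^{(s)}+(u-w^{(s)})/(s+1)$, and
$$\langle w^{(s)},u\rangle=\sum_i\min_{j\in\mathcal J(i)}w_j^{(s)}\le\langle w^{(s)},w\rangle.\tag{S1}$$
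It follows that $2\langle w^{(s)},u-w^{(s)}\rangle\le-h_s$. Also $|u_j-w^{(s)}_j|\le H(j)$. Expanding the square gives
$$(s+1)h_{s+1}\le sh_s+\|H\|^2/(s+1).$$
Since $h_1\le\|H\|^2$, summation yields
$$\|w^{(T)}\|^2-\|w\|^2\le\|H\|^2(1+\log T)/T.\tag{S2}$$
For $w=w^{(\infty)}$, optimality gives $\langle w,w^{(T)}-w\rangle\ge0$. The left side of (S2) is then at least $\|w^{(T)}-w^{(\infty)}\|^2$. ∎

### S2.2 Preliminary lemmas

Cover $\mathbb R^k$ by finitely many cones with nonempty interiors, such that any two nonzero vectors in one cone make an angle smaller than $\pi/3$. In the Poisson model, translate these cones to $x$. Let $\Gamma(x)$ be the smallest radius within which each translated cone contains $M$ points of each process, not counting $x$.

There is an integer $m=m(k)$ with the following property. For every cubic grid of side $h$ and every $x$, each cone at $x$ contains a whole cell that avoids $x$ and lies within distance $mh$ of it. Consequently,
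$$\Gamma(x)\le mh\quad\text{if each of these cells holds at least $M$ points of each process.}\tag{S3}$$
Finally, let $r$ be the radius of a ball of volume $M/2$.

**Lemma S1.** *In the Poisson model:*

1. *Every pair containing a point $x$ has length at most $\Gamma(x)$.*
2. *For a constant $C_0$ and all $s\ge C_0M^{1/k}$, we have $\mathrm{pr}\{\Gamma(0)>s\}\le C\exp(-cs^k)$.*
3. *For each $q\ge1$, we have $E^0H^q\le C_qM^q$.*
4. *A given ball of radius $r$ contains $M$ or more controls with probability at most $\exp(-cM)$. Also $\mathrm{pr}^0(K_M=0)\le2\exp(-cM)$.*

*Proof.* Let $y$ belong to the group opposite to $x$, with $\|y-x\|>\Gamma(x)$. Clearly $y\notin\mathcal J_M(x)$. The cone containing $y$ holds $M$ points of the group of $x$ within distance $\Gamma(x)$ of $x$. By the angle condition, they are all closer to $y$ than $x$ is, so $x\notin\mathcal J_M(y)$. In any pair, one member is among the $M$ nearest matches of the other. This proves part 1.

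Part 2 follows from (S3) with $h=s/m$ and the Poisson lower tail bound.

By part 1, $H(0)$ is at most the number of treated units within distance $\Gamma(0)$ of the origin. Split according to which consecutive multiples of $C_0M^{1/k}$ enclose $\Gamma(0)$, and apply the Cauchy–Schwarz inequality and part 2 to each term. This gives part 3.

The first claim of part 4 is the Poisson upper tail bound. For the second, suppose that some treated unit lies within $r/2$ of the control at the origin, and that fewer than $M$ other controls lie within $r$ of it. That treated unit then has the origin among its $M$ nearest controls. Each of the two conditions fails with probability at most $\exp(-cM)$. ∎

A *score* is a translation invariant measurable function of a point and the two-group configuration around it. Call it *local* if, for a point of either group added to independent homogeneous Poisson processes, there is almost surely a ball outside which changes to the configuration do not affect its value.

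By Lemma S1(1), the pairs containing a given point are determined inside a finite ball. In Algorithm 1, the choice of unit $i$ depends only on the earlier choices of the finitely many units that share a candidate with $i$. By induction, the weights and loads of $a^{(T)}$ are local for finite $T$. So are those of the two equally weighted schemes.

The next lemma is a two-group form of the law of large numbers of Penrose and Yukich (2003).

**Lemma S2.** *Let $\xi_i$ be a local score of unit $i$, computed after multiplying all covariates by $N^{1/k}$. Suppose that $\sup_NE\xi_1^2<\infty$. Let $\bar\xi(d,x)$ be the mean score of a point of group $d$ added to Poisson processes with control intensity $f(x)\{1-e(x)\}$ and treated intensity $f(x)e(x)$. Then, for bounded measurable $g$,*
$$\frac1N\sum_ig(D_i,X_i)\xi_i\to E\{g(D,X)\bar\xi(D,X)\}\quad\text{in probability.}$$

*Proof.* Condition on $(D_1,X_1)$ and $(D_2,X_2)$, with $X_1$ and $X_2$ distinct interior points of the support. For fixed $L$, consider the remaining observations in the balls of radius $LN^{-1/k}$ around these two points. By continuity of $f$ and $e$, the two rescaled configurations converge jointly in total variation to independent Poisson configurations with the stated intensities. Letting $L\to\infty$ and using locality shows that $(\xi_1,\xi_2)$ converges in law to a pair of independent Poisson scores.

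If the score is bounded, dominated convergence now shows that the mean of the average tends to the stated limit and that its variance tends to zero. The general case follows by truncation, because the second moment bound holds uniformly in $N$ and, by Fatou's lemma, in the limit. ∎

Returning to the sample, let $\delta_i$ be the distance from unit $i$ to its $M$th match, and let $\ell_i=\max_{j\in\mathcal J(i)}\|X_i-X_j\|$. A rematched pair $(i,j)$ has length at most $\delta_j$, and each $j$ belongs to at most one set $\mathcal L_{\rm re}(i)$. Hence $\sum_i\ell_i^q\le2\sum_i\delta_i^q$. By (R1) and exchangeability, for every $q\ge1$,
$$E\{H(1)^q\}=O(1),\qquad E\{(N^{1/k}\ell_1)^q\}=O(1),\qquad \max_i\ell_i=o_p(1).\tag{S4}$$
The last statement follows from the second with $q>k$ and a union bound.

### S2.3 Proof of Theorem 1

If $L_\mu$ is a Lipschitz constant for $\mu_0$ and $\mu_1$, every scheme satisfies
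$$|B(a)|\le\frac{L_\mu}{N}\sum_i\ell_i,\qquad |B^t(a)|\le\frac{L_\mu}{N_1}\sum_i\ell_i.\tag{S5}$$
Part 1 follows from (S4).

For part 2, put $\xi_i=N^{1/k}\sum_ja_{ij}^{(T)}(X_i-X_j)$. Convexity of the support, uniform continuity of the gradients and (S4) give
$$N^{1/k}B(a^{(T)})=\frac1N\sum_i(2D_i-1)\nabla\mu_{1-D_i}(X_i)^{\top}\xi_i+o_p(1).$$
Each coordinate of $\xi_i$ satisfies the conditions of Lemma S2. Its Poisson mean is zero, because Algorithm 1 commutes with reflection through the origin. The same argument applies to $B^t$. ∎

### S2.4 Proof of Theorem 2

*Part 2.* Let $w$ be the load of any stationary scheme. By mass transport, $E^0(w^{(s)}w)$ equals $\rho$ times the mean of $\sum_ja_{ij}w_j^{(s)}$ at a typical treated unit $i$. This sum is smallest for the choices made in round $s+1$. Thus the inequality in (S1) holds for the inner product $\langle v,v'\rangle=E^0(vv')$, and the derivation of (S2) applies unchanged. All loads have mean $\rho$, and $E^0H^2\le CM^2$. Taking the infimum over schemes proves the upper bound. The lower bound holds because $a^{(T)}$ is stationary.

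*Part 1.* Let $T$ be finite. Loads are invariant under scaling. In the Poisson limit at $x$, the load of a control therefore has mean $\rho(x)$ and variance $\phi_{M,T}\{\rho(x)\}$. The same holds for a treated unit with $1/\rho(x)$ in place of $\rho(x)$. Lemma S2 and (S4) give
$$V^R(a^{(T)})\to E\Big[(1-e)\sigma_0^2\{(1+\rho)^2+\phi_{M,T}(\rho)\}+e\sigma_1^2\{(1+1/\rho)^2+\phi_{M,T}(1/\rho)\}\Big],$$
$$V^{R,t}(a^{(T)})\to\frac1pE\Big[e\sigma_1^2+(1-e)\sigma_0^2\{\rho^2+\phi_{M,T}(\rho)\}\Big].$$
These are the asserted limits.

By Proposition 1 and the triangle inequality,
$$\big|V^R(a^{(T)})^{1/2}-V^R(a^{(\infty)})^{1/2}\big|^2\le\sup_{d,x}\sigma_d^2(x)\,\frac{1+\log T}{T}\,\frac1N\sum_jH(j)^2.$$
The mean of the right side tends to zero as $T\to\infty$, uniformly in $N$. The corresponding bound for $V^{R,t}$ has the extra factor $N/N_1=O_p(1)$. Together with part 2, this settles the case $T=\infty$.

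*Part 3.* Write $a^*$ and $w^*$ for $a^{(\infty)}$ and $w^{(\infty)}$. By convexity, any scheme $a$ satisfies
$$V^R(a)-V^R(a^*)\ge\frac2N\sum_i\sum_{j\in\mathcal J(i)}(a_{ij}-a_{ij}^*)(1+w_j^*)\sigma^2_{1-D_i}(X_j).$$
If $X_j$ is replaced by $X_i$ in the last factor, each inner sum becomes nonnegative, since $a^*_{i\cdot}$ is supported on the minimizers of $w^*$ over $\mathcal J(i)$. The replacement changes the right side by at most a constant times
$$\Big(\max_i\ell_i\Big)\frac1N\sum_jH(j)^2.$$
This quantity does not depend on $a$ and is $o_p(1)$ by (S4). For $V^{R,t}$, sum over treated $i$ only, and replace $1+w_j^*$ by $w_j^*$ and $N$ by $N_1$. ∎

### S2.5 Proof of Proposition 2

Both schemes are local and scale invariant, so the limits follow as in Section S2.4. Given the controls, $K_M(0)$ is a Poisson variable, and its overall mean is $\rho M$. Its variance is therefore at least $\rho M$, which gives $\phi_M^{\rm sm}\ge\rho/M$.

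Let $w$ and $w'$ be the loads of the two schemes. Their weights differ only at treated units with $\mathcal L_{\rm re}(i)\ne\emptyset$, and there by at most $2$ in total. The intensity of such units is at most that of the unmatched controls. By mass transport,
$$E^0|w-w'|\le2\,\mathrm{pr}^0(K_M=0).$$
Since $0\le w,w'\le H$,
$$|E^0(w^2)-E^0(w'^2)|\le2E^0(H|w-w'|)\le2\big(E^0H^3\,E^0|w-w'|\big)^{1/2}.$$
Lemma S1 completes the proof. ∎

### S2.6 Proof of Theorem 3: upper bounds for $k\ge2$

Let $\gamma=2/3$ if $k=2$ and $\gamma=1$ if $k\ge3$. Put $n=\exp(\varepsilon M^\gamma)$, where $\varepsilon>0$ is a small constant, and take $M$ large. Partition $\mathbb R^k$ into cubes of volume $n$, using a grid with an independent uniform shift.

Call a cube with $n_0$ controls and $n_1$ treated units *good* if the following hold:

- (i) $n/2\le n_0\le2n$ and $\rho n/2\le n_1\le2\rho n$.
- (ii) The empirical distribution of each group in the cube is within $W_\infty$ distance $r/2$ of the uniform distribution on the cube.
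- (iii) Every treated unit in the cube has fewer than $M$ controls within distance $r$.

Condition (i) fails with probability at most $C\exp(-cn)$. Given counts satisfying (i), result (R2) shows that both distances in (ii) are at most
$$C(\log n)^{1/(k\gamma)}=C\varepsilon^{1/(k\gamma)}M^{1/k},$$
except with probability $C/n$. This is below $r/2$ for small $\varepsilon$. By the Mecke formula and Lemma S1(4), condition (iii) fails with probability at most $\rho n\exp(-cM)$, which is at most $C/n$ for small $\varepsilon$. Thus a cube is bad with probability at most $C/n$.

In a good cube, (ii) provides a coupling of the two empirical distributions that moves no mass farther than $r$. Multiply it by $n_1$. Each treated unit then sends total weight $1$, and each control receives $n_1/n_0$. By (iii), these weights are supported on the sets $\mathcal J_M(i)$. In a bad cube, let every treated unit put all its weight on its nearest control. This defines a stationary scheme.

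Write its load as $w=v+u$. Here $v=n_1/n_0$ in good cubes, $v=0$ in bad cubes, and $u$ is the weight received from treated units in bad cubes. We have $E\{(n_1-\rho n_0)^2\}=(\rho+\rho^2)n$. The Cauchy–Schwarz inequality gives $E(n_d;\text{bad})\le Cn^{1/2}$ for $d=0,1$. Hence
$$E^0(v-\rho)^2=\frac1nE\left\{\frac{(n_1-\rho n_0)^2}{n_0};\text{good}\right\}+\frac{\rho^2}{n}E(n_0;\text{bad})\le Cn^{-1/2}.$$
By mass transport, $E^0u=n^{-1}E(n_1;\text{bad})\le Cn^{-1/2}$. Since $u\le H$,
$$E^0u^2\le(E^0u\,E^0H^3)^{1/2}\le CM^{3/2}n^{-1/4}.$$
Therefore $\phi_M(\rho)\le CM^{3/2}\exp(-\varepsilon M^\gamma/4)$, which proves both upper bounds. ∎

### S2.7 Proof of Theorem 3: positivity and lower bounds for $k\ge2$

Fix any stationary scheme and write $\psi=E^0(w-\rho)^2$.

*A bound for all $k$ and $M$.* Let $h=(2M)^{1/k}$ and $s=mh$. Put $Q=[0,s]^k$ and $Q'=[-s,2s]^k$, and divide $Q'$ into $(3m)^k$ cells of side $h$. Consider the event that each cell contains exactly $2M$ controls and at least $(1+2\rho3^k)M$ treated units. By Stirling's formula, its probability is at least $\exp(-CM)$.

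On this event, (S3) gives $\Gamma(x)\le s$ for every $x\in Q$. All the weight of the treated units in $Q$ thus falls on the $2M(3m)^k$ controls in $Q'$, and
$$\sum_{j\in\mathcal P_0\cap Q'}(w_j-\rho)\ge(1+2\rho3^k)Mm^k-2\rho M(3m)^k=Mm^k.$$
By the Cauchy–Schwarz inequality, the corresponding sum of squares is at least $cM$ on this event. The expectation of that sum is $|Q'|\psi=2M(3m)^k\psi$. Hence $\psi\ge\exp(-CM)$. This proves positivity and the lower bound in part 3.

*The bound for $k=2$.* Call a subset of a square an *upper set* if, with each of its points, it contains every point of the square that is at least as large in both coordinates.

Let $\nu$ and $\nu'$ be the counting measures of two independent uniform samples of size $n$ in the unit square. By the deficiency form of Hall's theorem, the number of unmatched points in (R3) is $\max_U\{\nu(U)-\nu'(U)\}$, where $U$ ranges over upper sets. Now
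$$\nu(U)-\nu'(U)=\{\nu(U)-n|U|\}+\{\nu'(U^c)-n|U^c|\}.$$
Reflection through the centre of the square turns $U^c$ into an upper set, so the suprema of the two terms on the right have the same law. Thus (R3) implies, for large $n$,
$$E\sup_U\{\nu(U)-n|U|\}\ge cn^{1/2}(\log n)^{3/4}.$$

Now let $Q=[0,L]^2$, and let $U$ maximize $\mathcal P_1(U)-\rho|U|$ over the upper sets of $Q$. It suffices to search among the finitely many unions of upper right rectangles with corners at treated units. We may therefore take $U$ to be a measurable function of $\mathcal P_1$ alone. Condition on $\mathcal P_1(Q)$, apply the last display, and use $E|\mathcal P_1(Q)-\rho L^2|\le CL$. For large $L$ this gives
$$E\{\mathcal P_1(U)-\rho|U|\}\ge cL(\log L)^{3/4}.\tag{S6}$$

Put $s=C_0M^{1/2}$ and suppose that $L\ge s$. Let $U^s$ and $Q^s$ denote closed $s$-neighbourhoods in the plane. If $U$ is nonempty, its boundary is a closed polygon of length at most $4L$. Hence
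$$|U^s|\le|U|+CsL.$$
Let $\zeta$ count the treated units $x\in Q$ with $\Gamma(x)>s$. By Lemma S1, $E\zeta\le CL^2\exp(-cM)$. Every other treated unit in $U$ sends all its weight into $U^s$, so
$$\mathcal P_1(U)\le\zeta+\sum_{j\in\mathcal P_0\cap U^s}w_j\le\zeta+\rho\mathcal P_0(U^s)+\sum_{j\in\mathcal P_0\cap Q^s}|w_j-\rho|.$$
Because $U$ is independent of $\mathcal P_0$, we have $E\mathcal P_0(U^s)=E|U^s|$. Taking expectations and using (S6),
$$cL(\log L)^{3/4}-CM^{1/2}L\le CL^2\exp(-cM)+9L^2\psi^{1/2}.$$

Choose $L=\exp(C_1M^{2/3})$, with $C_1$ so large that the left side is at least $2L$. For large $M$, the first term on the right is at most $L$. Hence $\psi\ge(9L)^{-2}$, which is the lower bound in part 2. ∎

### S2.8 Proof of Theorem 3: the case $k=1$

We work under the Palm law, with controls $\cdots<x_{-1}<x_0=0<x_1<\cdots$. This law is invariant under moving the origin to the next control. For every stationary scheme and every $n$, therefore,
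$$E^0(w-\rho)^2=\frac1nE^0\sum_{j=1}^n(w_j-\rho)^2.\tag{S7}$$
Throughout, $M$ is large and
$$n=M^3,\qquad b=\frac{\rho(M-1)}2,\qquad \kappa^2=\rho(1+\rho),\qquad \eta=M^{4/5}.$$

**Step 1: schemes as paths in a tube.** Put $z_j=(x_j+x_{j+M})/2$. A treated unit in $(z_{j-1},z_j]$ has the nearest controls $j,\ldots,j+M-1$. Number the treated units in increasing order, giving the number $1$ to the first one to the right of $z_0$. Let $A(j)$ be the number given to the last treated unit not exceeding $z_j$. Consider the constraint
$$A(j-M+1)\le W(j)\le A(j).\tag{S8}$$

Any nondecreasing sequence $W$ on $\mathbb Z$ satisfying (S8) defines a scheme with loads $W(j)-W(j-1)$, namely
$$a_{ij}=\big|(i-1,i]\cap(W(j-1),W(j)]\big|.$$
Indeed, $a_{ij}>0$ implies $A(j-M)<i\le A(j)$, which says that $j\in\mathcal J_M(i)$.

For a converse, let $F$ be the event that no rematched pair contains one of the controls $1,\ldots,n$ or a treated unit in $(z_{-M},z_n]$. By mass transport on the indices, the mean number of rematched pairs whose treated unit lies in $(z_{j-1},z_j]$ is $\mathrm{pr}^0(K_M=0)$. Hence
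$$\mathrm{pr}^0(F^c)\le(2n+M)\,\mathrm{pr}^0(K_M=0)\to0.$$
On $F$, for any scheme, the sequence
$$W(j)=A(-M)+\sum_{A(-M)<i\le A(n)}\ \sum_{l\le j}a_{il},\qquad 0\le j\le n,$$
has increments $w_j$. It satisfies (S8), because the inner sum is $1$ when $i\le A(j-M+1)$ and $0$ when $i>A(j)$.

**Step 2: Brownian approximation of the tube.** We construct, on an extension of the probability space, a standard Brownian motion $Z$ and an event $G$ with $\mathrm{pr}^0(G^c)=O(M^{-q})$ for every $q$. On $G$,
$$|A(j-l)-\rho(j-l)-\kappa Z(t)|\le\eta\tag{S9}$$
for all integers $0\le j\le n$ and $0\le l<M$, and all $t\in[0,n]$ with $|t-j|\le1$.

Let $\Pi$ be the signed counting function of $\mathcal P_1$, with $\Pi(0)=0$. Apply (R5) on each half-line to the exponential spacings of the controls and to $\Pi$. This gives independent two-sided Brownian motions $Z_0$ and $Z_1$ such that the following hold outside an event of the required probability:
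$$|x_j-j-Z_0(j)|\le M^{1/2}\qquad(|j|\le2n),$$
$$|\Pi(x)-\rho x-\rho^{1/2}Z_1(x)|\le M^{1/2}\qquad(|x|\le3n),$$
$$|Z_d(t)-Z_d(t')|\le(1+|t-t'|)^{1/2}\log M\qquad(d=0,1;\ |t|,|t'|\le3n).$$
The third line follows from Gaussian tail bounds and a union bound over pairs of unit intervals. Let $G$ be the event that all three lines hold.

On $G$, uniformly for $-M\le j\le n$,
$$z_j=j+M/2+Z_0(j)+O(M^{1/2}\log M)=j+O(M^{3/2}\log M).$$
It follows that
$$\Pi(z_j)=\rho(j+M/2)+\rho Z_0(j)+\rho^{1/2}Z_1(j)+O(M^{3/4}\log^{3/2}M).$$
Define $\kappa Z=\rho Z_0+\rho^{1/2}Z_1$. Since $A(j)=\Pi(z_j)-\Pi(z_0)$ and $Z(j-l)-Z(t)=O(M^{1/2}\log M)$, we obtain (S9).

For a sequence $W$, put $g(j)=W(j)-\rho j+b$ and interpolate linearly. Then
$$\int_0^ng'(t)^2\,dt=\sum_{j=1}^n\{W(j)-W(j-1)-\rho\}^2.$$
Using (S9) with $l=0$ and $l=M-1$, we have two implications on $G$:

- (a) If (S8) holds for $0\le j\le n$, then $|g-\kappa Z|\le b+\eta$ on $[0,n]$.
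- (b) If $|g(j)-\kappa Z(j)|\le b-\eta$ for $0\le j\le n$, then (S8) holds for these $j$.

**Step 3: the lower bound.** Fix a stationary scheme, and put $\beta=(b+\eta)/\kappa$. On $F\cap G$, Step 1 and (a) give a function $h=g/\kappa$ that stays within $\beta$ of $Z$. It need not start at zero, so we modify it before applying (R4).

Let $h_0$ attain the minimum $I(\beta^2,\beta)$ defined in (R4). On $[0,\beta^2]$, replace $h(t)$ by
$$(1-t/\beta^2)h_0(t)+(t/\beta^2)h(t).$$
The new function starts at zero and stays within $\beta$ of $Z$. Since $|h-h_0|\le2\beta$ on $[0,\beta^2]$, the $L^2$ norm of its derivative is at most $\|h'\|_2+I(\beta^2,\beta)+2$. Thus, on $F\cap G$,
$$\Big\{\sum_{j=1}^n(w_j-\rho)^2\Big\}^{1/2}\ge\kappa\{I(n,\beta)-I(\beta^2,\beta)-2\}.$$

The right side does not depend on the scheme. By Brownian scaling, $I(\beta^2,\beta)$ has the law of the finite variable $I(1,1)$. Also $\beta/n^{1/2}\to0$ and $\mathrm{pr}^0(F\cap G)\to1$. Result (R4) and (S7) therefore give
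$$\phi_M(\rho)\ge\{1-o(1)\}\frac{\pi^2\kappa^2}{24\beta^2}=\{1-o(1)\}\frac{\pi^2(1+\rho)^2}{6M^2}.$$

**Step 4: the upper bound.** Simple matching corresponds to the sequence
$$\bar W(j)=\frac1M\sum_{l=0}^{M-1}A(j-l).$$
It is nondecreasing, satisfies (S8), and has increments $K_M(j)/M$.

Cut the control indices into blocks of length $n$, with a uniformly random offset. In each block, minimize $\sum_j\{W(j)-W(j-1)-\rho\}^2$ over nondecreasing sequences that satisfy (S8) and agree with $\bar W$ at both ends. The minimizers join to form one nondecreasing sequence, which by Step 1 defines a stationary scheme. If $\mathcal E$ is the minimum for the block with ends $0$ and $n$, then
$$\phi_M(\rho)\le E^0\mathcal E/n.$$
Since $\bar W$ is admissible, $\mathcal E\le\sum_{j=1}^n\{K_M(j)/M-\rho\}^2$. Lemma S1(3) and the Cauchy–Schwarz inequality give $E^0(\mathcal E;G^c)=o(1)$.

Now work on $G$. Averaging (S9) over $l$ shows that $\bar g(j)=\bar W(j)-\rho j+b$ is within $\eta$ of $\kappa Z(j)$. Put $\beta'=(b-2\eta)/\kappa$, and let $h$ attain $I^0(n,\beta')$. Add to $\kappa h$ the affine function that makes it agree with $\bar g$ at $0$ and $n$, and call the result $g$. The affine function is bounded by $\eta$, and its slope is at most $2\eta/n$ in absolute value.

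Thus $|g-\kappa Z|\le b-\eta$. By (b), the sequence $W(j)=g(j)+\rho j-b$ satisfies (S8). Jensen's inequality on each unit interval gives
$$\Big[\sum_{j=1}^n\{W(j)-W(j-1)-\rho\}^2\Big]^{1/2}\le\kappa I^0(n,\beta')+2\eta n^{-1/2}.\tag{S10}$$

This sequence may fail to be monotone. Replace it by
$$\tilde W(j)=\min\Big\{W(n),\ \max_{0\le l\le j}W(l)\Big\}.$$
The new sequence is nondecreasing, and it has the same endpoints because $W(0)\le W(n)$. It satisfies (S8) because both bounds there are nondecreasing. Its increments are no larger in absolute value than those of $W$, and they have the same sum. The replacement therefore does not increase the left side of (S10).

Hence the right side of (S10) bounds $\mathcal E^{1/2}$ on $G$. By the $L^2$ convergence in (R4),
$$\phi_M(\rho)\le\{1+o(1)\}\frac{\pi^2\kappa^2}{24\beta'^2}=\{1+o(1)\}\frac{\pi^2(1+\rho)^2}{6M^2}.$$
All the estimates are uniform for $\rho\in[1/\Lambda,\Lambda]$. This completes the proof of Theorem 3. ∎

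### S2.9 Proof of Theorem 4

Multiply (4.1) by $N^{1/2}$. The first term is a function of the covariates and converges in law to $\mathrm N(0,V^{\tau(X)})$. Given the covariates and treatments, the second term is a sum of independent centred variables with total variance $V^R(a)$. The sum of their conditional fourth moments is at most a constant times
$$N^{-2}\sum_i\{1+H(i)\}^4=o_p(1).$$
By Theorem 2 and Lyapunov's theorem, the conditional characteristic function of the second term converges in probability to that of a centred normal law with variance $V_{\rm eff}+\Delta(\phi_{M,T})-V^{\tau(X)}$. The two terms are therefore asymptotically independent, and the first claim follows.

For $\hat\tau^t$, the two terms are
$$N_1^{-1/2}\sum_iD_i\{\mu_1(X_i)-\mu_0(X_i)-\tau^t\}\quad\text{and}\quad N_1^{-1/2}\sum_i\{D_i-(1-D_i)w_i\}\epsilon_i.$$
The same argument applies because $N_1/N\to p$. Finally, (S5) applied to $\hat\mu_d-\mu_d$ shows that $\hat B-B$ and $\hat B^t-B^t$ are $o_p(N^{-1/2})$ under the stated condition. ∎

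## S3 Results from earlier work

**(R1) Moments of matching quantities** (Abadie and Imbens, 2006, Lemmas 2 and 3). Under Assumptions S1 and S2, for fixed $M$ and $q$, both $E\{K_M(1)^q\}$ and $E\{(N^{1/k}\delta_1)^q\}$ are bounded in $N$.

**(R2) Minimax matching** (Leighton and Shor, 1989; Shor and Yukich, 1991; in the form of García Trillos and Slepčev, 2015, Theorem 1.1). The distance $W_\infty$ between two probability measures is the least $s$ for which some coupling moves no mass farther than $s$. Take $n\ge2$ independent uniform points in $[0,1]^k$. Except with probability $C/n$, the $W_\infty$ distance from their empirical distribution to the uniform distribution is at most $C(\log n)^{3/4}n^{-1/2}$ if $k=2$, and at most $C(\log n)^{1/k}n^{-1/k}$ if $k\ge3$.

**(R3) Up-right matching** (Shor, 1986; Rhee and Talagrand, 1988). Take two independent uniform samples of size $n$ in the unit square. Match as many points of the first sample as possible, one to one, to points of the second lying above and to their right. For large $n$, the expected number of unmatched points of the first sample is at least $cn^{1/2}(\log n)^{3/4}$.

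**(R4) Energy of taut strings** (Lifshits and Setterqvist, 2015, Theorem 1.1; the constant is due to Lifshits and Podchishchailov, 2024). Let $Z$ be a standard Brownian motion. Let $I(n,\beta)$ be the minimum of $\{\int_0^nh'(t)^2dt\}^{1/2}$ over absolutely continuous $h$ with $h(0)=0$ and $|h-Z|\le\beta$ on $[0,n]$. Define $I^0(n,\beta)$ in the same way, with the further condition $h(n)=Z(n)$. Both are finite. As $\beta/n^{1/2}\to0$, both $\beta n^{-1/2}I(n,\beta)$ and $\beta n^{-1/2}I^0(n,\beta)$ converge to $\pi/\sqrt{24}$ in $L^q$ for every finite $q$.

**(R5) Strong approximation** (Komlós, Major and Tusnády, 1976). Let $S_j$ be the partial sums of independent and identically distributed variables with mean $0$, variance $1$ and a moment generating function that is finite near zero. They can be coupled with a standard Brownian motion $Z$ so that
$$\mathrm{pr}\Big\{\max_{j\le n}|S_j-Z(j)|>C\log n+x\Big\}\le C\exp(-cx)\qquad(x>0).$$
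The same bound holds for a centred unit-rate Poisson process, with the supremum taken over $[0,n]$.

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. *Journal of Business & Economic Statistics* 29, 1–11.

Anantharam, V. and Salez, J. (2016). The densest subgraph problem in sparse random graphs. *Annals of Applied Probability* 26, 305–327.

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177.

Chen, S. and Han, F. (2024, revised 2026). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.

Cheng, X., Otto, F., Palmieri, M. and Wachtel, A. (2026). A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

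Danisch, M., Chan, T.-H. H. and Sozio, M. (2017). Large scale density-friendly graph decomposition via convex programming. *Proceedings of the 26th International Conference on World Wide Web*, 233–242.

Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Mathematical Journal* 172, 1781–1811.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 95–110.

García Trillos, N. and Slepčev, D. (2015). On the rate of convergence of empirical measures in ∞-transportation distance. *Canadian Journal of Mathematics* 67, 1358–1383.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Hajek, B. (1990). Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory* 36, 1398–1414.

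Hui, L. L. and Chan, K. W. (2026). Rematching estimators for average treatment effects. arXiv:2610.30560.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21(62), 1–54.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 34, 33–58.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 161–187.

Lifshits, M. and Podchishchailov, A. (2024). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications* 125, 401–427.

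Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91, 2187–2217.

Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. *Annals of Applied Probability* 13, 277–303.

Rhee, W. T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Transactions of the American Mathematical Society* 307, 109–125.

Shor, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6, 179–200.

Shor, P. W. and Yukich, J. E. (1991). Minimax grid matching and empirical measures. *Annals of Probability* 19, 1338–1348.
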